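# PAC-Bayesian Bounds for Priors Conditioned on the Training Error: the Critical Order of the Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

For the zero-one loss and $m$ i.i.d. examples, we show that a PAC-Bayesian prior can be conditioned on making at most $k+j$ errors on the training set itself, where $k$ and $j$ are fixed in advance. This gives an explicit bound, based on the Rényi divergence of order $j/(j-1)$, for all posteriors over voters with at most $k$ errors. For $k\le m/2$, we then determine the best worst-case bound that each Rényi order allows at confidence $1-\delta\ge 1/2$, up to universal constant factors and a shift of $O(\ln(j/\delta))$ in the divergence. With $k$, $j$, $\delta$ and a large enough divergence value held fixed, this bound decreases as $1/m$ from order $j/(j-1)$ upwards, as a smaller power of $1/m$ below that order, and only as $1/\ln m$ for the Kullback-Leibler divergence. For $k=0$ and $j\ge2$, an $f$-divergence gives the rate $1/m$ if and only if $f$ grows at least like $x^{j/(j-1)}$.

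## 1 INTRODUCTION

A PAC-Bayesian bound [McAllester, 1999, Seeger, 2002] certifies the risk of a *posterior* distribution $Q$ over a set of voters. It uses the training error of $Q$ and a divergence between $Q$ and a *prior* $P$, usually the Kullback-Leibler (KL) divergence.

Bégin et al. [2016] asked whether the Rényi divergence leads to better bounds. They split the classical proof into four inequalities and replaced the change of measure by a Rényi version. In their experiments, the later steps consumed most of the gain. They left open the search for useful explicit Rényi bounds and for the regularizers these would induce. Rényi and $f$-divergence bounds have since been extended in many directions [Alquier and Guedj, 2018, Esposito et al., 2021, Guan et al., 2025, Liu et al., 2026], and Kuzborskij et al. [2024] obtained gains from a divergence that can be much *smaller* than KL. A Rényi divergence of order above one is at least as large as KL. To our knowledge, it has not been shown to improve the best achievable rate for the zero-one loss.

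We show that it does once the prior is *localized*, that is, adapted to the training errors of the voters. Earlier localized bounds use Gibbs priors [Catoni, 2007, Lever et al., 2013, Dziugaite and Roy, 2018, Rivasplata et al., 2020] or shell decompositions [Langford and McAllester, 2004]. We instead delete every voter with more than $k+j$ training errors and renormalize, which gives a prior $P_{S,k+j}$. For fixed $k$ and $j$, with probability at least $1-\delta$, every posterior over voters with at most $k$ errors has Gibbs risk
$$R_D(G_Q)\ \le\ \frac{k+(j+1)/2}{m}\,\exp\left(\frac{D_\alpha(Q\|P_{S,k+j})+\ln\frac1\delta}{j}\right),\qquad \alpha=\frac{j}{j-1}.$$
No example is held out, and the original prior may have infinite mass.

We then ask what any other order could achieve with this prior. For $k\le m/2$, we give upper and lower bounds for every $\alpha\in[1,\infty]$ that match up to constants and a logarithmic shift of the divergence. They show that $j/(j-1)$ is a critical order.

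The loss below this order can be exponential. On one learning problem, the bound above certifies a given posterior at $24/m$ with 95% confidence. Every valid bound that sees a posterior only through its training losses and its KL divergence to $P$ gives $\Omega(1/\ln m)$ for that same posterior, with probability at least $0.9$.

Section 2 proves the explicit bounds, and Section 3 treats all orders. Section 4 examines tightness with respect to KL bounds, other divergences, the whole histogram of training errors, and the constant. Section 5 concludes.

## 2 CONDITIONING THE PRIOR ON THE SAMPLE

### 2.1 The Setting

Examples are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,1\}$, and $S\sim D^m$ is the training set. Let $\mathcal H$ be a set of voters $\mathcal X\to\{-1,1\}$. We write $k_T(h)$ for the number of errors of $h$ on a sample $T$, and $R_D(h)$ for its probability of error. The Gibbs risk of a distribution $Q$ on $\mathcal H$ is
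$$R_D(G_Q)=\mathop{\mathbf E}_{h\sim Q}R_D(h).$$
Twice this value bounds the risk of the $Q$-weighted majority vote. We say that $Q$ has *level $k$* if $k_S(h)\le k$ for $Q$-almost every $h$.

The prior $P$ is any $\sigma$-finite measure on $\mathcal H$ that does not depend on $S$. Losses and densities are assumed to be jointly measurable.

**Definition 1** (Conditioned prior). For a sample $T$ and an integer $t\ge0$, let
$$N_T(t)\overset{\text{def}}{=}P\big(\{h:k_T(h)\le t\}\big).$$
The measure $P_{T,t}$ is the restriction of $P$ to this set, divided by $N_T(t)$. If $N_T(t)$ is zero or infinite, we set $P_{T,t}=0$.

### 2.2 Change of Measure at Every Order

**Definition 2** (Rényi divergence). For a distribution $Q$, a $\sigma$-finite measure $\mu$ and $1<\alpha<\infty$, let
$$D_\alpha(Q\|\mu)\overset{\text{def}}{=}\frac1{\alpha-1}\ln\int\Big(\frac{dQ}{d\mu}\Big)^\alpha d\mu .$$
We set $D_1=\mathrm{KL}$ and $D_\infty=\ln\operatorname{ess\,sup}\frac{dQ}{d\mu}$. All of these are infinite unless $Q\ll\mu$.

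The divergence is nondecreasing in $\alpha$ [van Erven and Harremoës, 2014]. Let $\alpha'$ be the conjugate exponent, so that $1/\alpha+1/\alpha'=1$. For $\alpha>1$, the $L^\alpha(\mu)$ norm of $dQ/d\mu$ equals $e^{D_\alpha(Q\|\mu)/\alpha'}$.

To treat all orders together, we use
$$\phi_a(y)\overset{\text{def}}{=}\frac{e^{ay}-1}{a}\quad(a>0),\qquad \phi_0(y)\overset{\text{def}}{=}y .$$
Each $\phi_a$ is increasing and convex, and vanishes at $0$. Part (i) below restates the KL and Rényi changes of measure [Bégin et al., 2016, Lemma 3 and Theorem 8].

**Lemma 3.** *Let $\mu$ be a probability measure, $\alpha\in[1,\infty]$ and $a=1/\alpha'$.*

*(i) If $Q(A)=1$ and $\psi\ge0$, then*
$$\mathop{\mathbf E}_{h\sim Q}\phi_a(\psi(h))\le\phi_a\Big(D_\alpha(Q\|\mu)+\ln\int_Ae^{\psi}\,d\mu\Big).$$

*(ii) Let $Q=\sum_lw_lQ_l$ be a finite mixture with $dQ_l/d\mu\le e^{c+y_l}$. If $\sum_lw_l\phi_a(y_l)\le\phi_a(K)$, then $D_\alpha(Q\|\mu)\le c+K$.*

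*Proof.* For $\alpha=1$, part (i) is the Donsker-Varadhan inequality and part (ii) follows from the convexity of KL. For $\alpha>1$, Hölder's inequality gives $\mathbf E_Q\,e^{a\psi}\le e^{aD_\alpha(Q\|\mu)}(\int_Ae^\psi d\mu)^a$, which is (i). The triangle inequality in $L^\alpha(\mu)$ gives
$$e^{aD_\alpha(Q\|\mu)}\le\sum_lw_le^{a(c+y_l)}\le e^{a(c+K)},$$
which is (ii). □

### 2.3 A Proof by Adding Errors

The classical proof swaps the expectations over $S$ and over $P$, which requires a prior that ignores the data. We avoid this swap. With $\alpha'=j$, the Rényi change of measure produces the quantity $R_D(h)^j$. This is the probability that $h$ errs on $j$ fresh examples, so it is enough to control how the prior reacts when such examples are added.

**Definition 4** (Admissible prior). Let $j\ge1$ be an integer. A family of measures $\mu_S\ll P$ is *$j$-admissible* if there are measures $\pi_T\ll P$, indexed by samples $T$ of size $m+j$, such that:

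1. $\pi_T(\mathcal H)\le1$, and $\pi_T$ does not depend on the order of the examples in $T$;
2. for all samples $S$ of size $m$ and $S'$ of size $j$, we have $\mu_S\le\pi_{(S,S')}$ on the set $\{h:k_{S'}(h)=j\}$.

The training error enters our bounds through
$$\gamma_j(k)\overset{\text{def}}{=}\left[\binom{k+j}{j}\Big/\binom{m+j}{j}\right]^{1/j}=\prod_{l=1}^j\Big(\frac{k+l}{m+l}\Big)^{1/j}\le\frac{k+(j+1)/2}{m}. \tag{1}$$

**Theorem 5.** *For any distribution $D$, any set $\mathcal H$ of voters, any $j$-admissible family $\mu_S$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$,*
$$\forall Q\text{ on }\mathcal H:\quad R_D(G_Q)\le\exp\left(\frac1j\Big[D_\alpha(Q\|\tilde\mu_S)+\ln\frac1\delta\Big]\right),$$
*where $\alpha'=j$ and $d\tilde\mu_S(h)=\gamma_j(k_S(h))^{-j}\,d\mu_S(h)$.*

*Proof.* Let $X(S)=\int R_D(h)^j\,d\tilde\mu_S(h)$. By Hölder's inequality,
$$R_D(G_Q)\le e^{D_\alpha(Q\|\tilde\mu_S)/j}\,X(S)^{1/j}.$$
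By Markov's inequality, it therefore suffices to prove that
$$\mathop{\mathbf E}_{S\sim D^m}X(S)\le1. \tag{2}$$

Draw $S'\sim D^j$ independently of $S$, and let $T=(S,S')$. We have $R_D(h)^j=\Pr(k_{S'}(h)=j)$, and on this event $k_S(h)+j=k_T(h)$. Hence, by the second condition of Definition 4,
$$\mathop{\mathbf E}_SX(S)\le\binom{m+j}{j}\mathop{\mathbf E}_T\int_{k_T(h)\ge j}\frac{I[h\text{ errs on the last }j\text{ examples of }T]}{\binom{k_T(h)}{j}}\,d\pi_T(h).$$
The examples of $T$ are exchangeable and $\pi_T$ is symmetric. The expectation is thus unchanged if the last $j$ positions are replaced by any other set of $j$ positions, and the factor $\binom{m+j}{j}$ can be replaced by a sum over all such sets. A voter errs on every position of exactly $\binom{k_T(h)}{j}$ of them. The right-hand side therefore equals $\mathbf E_T\,\pi_T(\{h:k_T(h)\ge j\})\le1$. □

The proof uses neither Jensen's inequality nor a supremum over the risk. For $j=1$, the symmetry step is the leave-one-out argument of Haussler et al. [1994]. Counting subsets to compute moments of a violation probability is familiar from Clarkson and Shor [1989] and Campi and Garatti [2008]. Priors that are symmetric functions of an enlarged sample appear in Catoni [2007].

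### 2.4 Some Choices of Priors

Any fixed probability distribution is admissible. So is the conditioned prior, once restricted to the voters that can afford $j$ more errors.

**Corollary 6.** *For any $D$, any $\mathcal H$, any prior $P$, any integers $k\ge0$ and $j\ge1$, and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$,*
$$\forall Q\text{ of level }k:\quad R_D(G_Q)\le\gamma_j(k)\exp\left(\frac1j\Big[D_\alpha(Q\|P_{S,k+j})+\ln\frac1\delta\Big]\right),$$
*where $\alpha'=j$.*

*Proof.* Let $\mu_S$ be the restriction of $P_{S,k+j}$ to $\{h:k_S(h)\le k\}$, and let $\pi_T=P_{T,k+j}$. Put $T=(S,S')$. A voter with at most $k$ errors on $S$ has at most $k+j$ errors on $T$. Adding examples can only remove voters from a sublevel set, so $N_T(k+j)\le N_S(k+j)$. Hence $\mu_S$ is $j$-admissible.

Since $\gamma_j$ is increasing, Equation (2) gives
$$\mathop{\mathbf E}_S\int_{k_S(h)\le k}R_D(h)^j\,dP_{S,k+j}(h)\le\gamma_j(k)^j. \tag{3}$$
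We conclude with Markov's and Hölder's inequalities, as in Theorem 5. □

For instance, let $P$ be the counting measure on a countable set $\mathcal H$. With probability at least $1-\delta$, every voter with at most $k$ errors has risk at most $\gamma_j(k)\,(N_S(k+j)/\delta)^{1/j}$. Take $m=1000$, $k=0$, $j=10$ and $\delta=0.05$. If at most $100$ voters make ten errors or fewer, then each voter with no error is certified below $1\%$, even when $\mathcal H$ is infinite.

The function $N_S$ also appears in the bound of Maurer [2025] for the Gibbs algorithm. There its absolute size matters, whereas Corollary 6 is unchanged when $P$ is rescaled. Shell bounds [Langford and McAllester, 2004] and the zoom correction of Zrnic and Fithian [2024] discount poor voters, but still depend on how many there are.

Conditioning at each voter's own level removes the restriction on $Q$.

**Corollary 7.** *For any prior $P$ and any $j\ge1$, Theorem 5 holds with*
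$$d\tilde\mu_S(h)=\frac{dP(h)}{(m+1)\,\gamma_j(k_S(h))^j\,N_S(k_S(h)+j)},$$
*where a density with a zero or infinite denominator is read as $0$.*

*Proof.* Take
$$d\pi_T(h)=\frac{I[k_T(h)\ge j]\,dP(h)}{(m+1)\,N_T(k_T(h))}.$$
Each of the $m+1$ values $k_T(h)\in\{j,\dots,m+j\}$ contributes mass at most $1/(m+1)$. If $k_{S'}(h)=j$, then $N_T(k_T(h))\le N_S(k_S(h)+j)$. Both conditions of Definition 4 follow. □

By Hölder's inequality, this bound is minimized by $Q\propto\tilde\mu_S$, with value $(\delta\,\tilde\mu_S(\mathcal H))^{-1/j}$. The resulting regularization weights each voter by an inverse polynomial in its number of errors, divided by the prior mass of the voters that make at most $j$ more errors.

## 3 FROM ORDER ONE TO THE CRITICAL ORDER

Corollary 6 remains true at every order above $j/(j-1)$. We now determine what is possible at each order, including the smaller ones. Throughout this section, $\delta\in(0,\frac12]$, $k\ge0$, $j\ge1$ and $n\overset{\text{def}}{=}k+j\le m$.

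**Definition 8** (Best possible bound). For $\alpha\in[1,\infty]$ and $K\ge0$, let $B_\alpha(K)$ be the infimum of the numbers $b$ with the following property. For every $D$, $\mathcal H$ and $P$, with probability at least $1-\delta$, every $Q$ of level $k$ with $D_\alpha(Q\|P_{S,n})\le K$ satisfies $R_D(G_Q)\le b$.

We will show that $B_\alpha(K)-k/m$ is governed by
$$\rho_\alpha(K)\overset{\text{def}}{=}\min\left\{1,\ \frac{\sqrt{kK}}m+\frac{\phi_a(K)}{\phi_a(\Lambda)}\right\},\qquad a=\min\Big\{\frac1{\alpha'},\frac1j\Big\},\qquad\Lambda=j\ln\Big(1+\frac mn\Big). \tag{4}$$
The ratio $\phi_a(K)/\phi_a(\Lambda)$ equals $K/\Lambda$ for $\alpha=1$. It equals $\frac nm(e^{K/j}-1)$ for all $\alpha\ge j/(j-1)$.

### 3.1 A Bound for Every Order

**Theorem 9.** *For any $D$, any $\mathcal H$ and any prior $P$, with probability at least $1-\delta$ over $S\sim D^m$, for all $\alpha\in[1,\infty]$ and all $Q$ of level $k$,*
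$$R_D(G_Q)\le\frac km+4\,\rho_\alpha\Big(D_\alpha(Q\|P_{S,n})+\ln\frac{j+1}\delta\Big).$$

*Proof.* Let
$$\psi(h)=\max\Big\{0,\ \max_{1\le i\le j}\ i\ln\frac{mR_D(h)}{k+i}\Big\}.$$
Apply Equation (3) with each $i\le j$ in place of $j$. Since $\gamma_i(k)\le(k+i)/m$ and $N_S(k+i)\le N_S(n)$, summing over $i$ gives
$$\mathop{\mathbf E}_S\int_{k_S(h)\le k}e^{\psi}\,dP_{S,n}\le j+1.$$
With probability at least $1-\delta$, the integral is at most $(j+1)/\delta$. We work on this event.

Fix $\alpha$ and $Q$, and let $K$ be the argument of $\rho_\alpha$ in the statement, which we may assume finite. The order whose conjugate exponent is $1/a$ is at most $\alpha$. Lemma 3(i) at that order, followed by Jensen's inequality, gives
$$\mathop{\mathbf E}_Q\phi_a(\psi)\le\phi_a(K)\qquad\text{and}\qquad\mathop{\mathbf E}_Q\psi\le K. \tag{5}$$

Next we bound the risk of a single voter. Write $y=\psi(h)$, so that $mR_D(h)\le(k+i)e^{y/i}$ for $1\le i\le j$.

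Suppose first that $y\le j$. Let $i$ be the smallest positive integer that is at least $\max\{y,\sqrt{ky}\}$, replaced by $j$ if it exceeds $j$. Then
$$y\le i\le1+y+\sqrt{ky}\qquad\text{and}\qquad \frac{ky}i\le\sqrt{ky}+\frac{ky}j.$$
Using $e^x\le1+2x$ on $[0,1]$, we get
$$mR_D(h)-k\le i+2y+\frac{2ky}i\le1+3\sqrt{ky}+\frac{3ny}j\le1+3\sqrt{ky}+3n(e^{y/j}-1).$$
If $y>j$, the last expression is again an upper bound, because $mR_D(h)\le ne^{y/j}\le2n(e^{y/j}-1)$.

Since $a\le1/j$, the function $\phi_{1/j}\circ\phi_a^{-1}$ is convex and vanishes at $0$. Hence $\phi_{1/j}/\phi_a$ is nondecreasing on $(0,\infty)$. Considering $y\le\Lambda$ and $y>\Lambda$ separately, we obtain
$$\min\Big\{1,\frac nm(e^{y/j}-1)\Big\}\le\frac{\phi_a(y)}{\phi_a(\Lambda)}\qquad\text{for all }y\ge0. \tag{6}$$
Together with $R_D(h)\le1$, these estimates give
$$R_D(h)\le\frac{k+1}m+\frac{3\sqrt{k\,\psi(h)}}m+\frac{3\,\phi_a(\psi(h))}{\phi_a(\Lambda)}.$$

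Averaging over $Q$, with Equation (5) and the concavity of the square root, yields $R_D(G_Q)\le(k+1)/m+3\rho_\alpha(K)$. Finally $K\ge\ln4>1$, so Equation (6) gives $\rho_\alpha(K)\ge1/m$. □

### 3.2 A Matching Lower Bound

Our lower bounds use voters with independent errors, as in the random energy model of Derrida [1981]. Let the input be uniform on $\{1,\dots,M\}$, with label $+1$. Let $\nu_p$ be the law of a voter that errs on each input independently with probability $p$, and let $F_p$ be the distribution function of the binomial law with parameters $m$ and $p$.

With probability at least $1-m^2/(2M)$, the training inputs are distinct. On this event,
$$\nu_p(k_S\le t)=F_p(t),\qquad\text{and}\qquad\nu_p(\,\cdot\mid k_S\le k)\ \text{ has Gibbs risk at least }\ p\Big(1-\frac mM\Big). \tag{7}$$
When we let $M\to\infty$, both the exceptional event and the factor $1-m/M$ can be ignored.

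**Lemma 10.** *For $u\ge0$ and $p=p(u)\overset{\text{def}}{=}\frac{k+u}{m+u}$,*
$$\frac{F_p(n)}{F_p(k)}\le(j+1)\Big(1+\frac{eu}n\Big)^j.$$
*If $k\ge1$, this ratio is also at most $(j+1)\,e^{u^2/(2k)}$.*

*Proof.* We have $p/(1-p)=(k+u)/(m-k)$. The ratio of the binomial probabilities of $k+i$ and $k$ is therefore at most
$$v_i=\prod_{l=1}^i\frac{k+u}{k+l},$$
and $F_p(n)/F_p(k)\le1+\sum_{i=1}^jv_i$. The second claim follows from $\ln v_i\le\sum_{l\ge1}(u-l)_+/k\le u^2/(2k)$.

For the first claim, superadditivity of the geometric mean gives
$$\prod_{l=1}^i(k+l)^{1/i}\ge k+(i!)^{1/i}\ge k+i/e.$$
Thus $v_i\le(1+\frac{eu}{k+i})^i$. This expression is nondecreasing in $i$, since both $\frac i{k+i}$ and $(k+i)\ln(1+\frac{eu}{k+i})$ are. □

We can now state the main result.

**Theorem 11.** *For any $k\le m/2$, any $1\le j\le m-k$, any $\alpha\in[1,\infty]$, any $\delta\in(0,\frac12]$ and any $K\ge\ln(2j+2)$,*
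$$\frac1{16}\,\rho_\alpha\big(K-\ln(2j+2)\big)\ \le\ B_\alpha(K)-\frac km\ \le\ 4\,\rho_\alpha\Big(K+\ln\frac{j+1}\delta\Big).$$

*Proof.* The upper bound is Theorem 9. For the lower bound, let $K_1=K-\ln(2j+2)$ and $\tau=\phi_a(K_1)/\phi_a(\Lambda)$. Since $k\le m/2$,
$$p(u)-\frac km=\frac{u\,(m-k)}{m\,(m+u)}\ge\frac u{2(m+u)}. \tag{8}$$
If $P=\nu_p$ and $Q=\nu_p(\cdot\mid k_S\le k)$, then $D_\alpha(Q\|P_{S,n})=\ln\big(F_p(n)/F_p(k)\big)$ at every order. The first two constructions use this pair.

*The square-root term.* Suppose $k\ge1$, and take $p=p(u)$ with $u=\sqrt{kK_1}$. By Lemma 10, the divergence is at most $K$. Equations (7) and (8) give
$$B_\alpha(K)-\frac km\ge\frac14\min\Big\{1,\frac{\sqrt{kK_1}}m\Big\}.$$

*The second term, when $\alpha'\le j$.* Here $a=1/j$. Take $u=m\tau/e$, so that $(1+eu/n)^j=e^{K_1}$. The divergence is again at most $K$, and
$$B_\alpha(K)-\frac km\ge\frac{\tau}{2(e+\tau)}\ge\frac{\min\{1,\tau\}}8.$$

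*The second term, when $\alpha'>j$.* Here $a=1/\alpha'$. Let $p_0=p(0)$ and $p_1=p(m/e)$, and choose
$$P\propto\frac{\nu_{p_0}}{F_{p_0}(n)}+\frac{\nu_{p_1}}{F_{p_1}(n)}.$$
Then $P_{S,n}$ is the average of the two laws $\nu_{p_l}(\cdot\mid k_S\le n)$. Let $Q_l=\nu_{p_l}(\cdot\mid k_S\le k)$. By Lemma 10, the densities of $Q_0$ and $Q_1$ with respect to $P_{S,n}$ are at most $2j+2$ and $(2j+2)e^\Lambda$, respectively.

Set $w=\min\{1,\tau\}$ and $Q=(1-w)Q_0+wQ_1$. Since $w\,\phi_a(\Lambda)\le\phi_a(K_1)$, Lemma 3(ii) gives $D_\alpha(Q\|P_{S,n})\le K$. By Equations (7) and (8),
$$B_\alpha(K)-\frac km\ge\frac w{2(e+1)}\ge\frac{\min\{1,\tau\}}8.$$

At every order, the larger of the two lower bounds is at least $\rho_\alpha(K_1)/16$. □

Suppose that $K\ge2\ln\frac{2j+2}\delta$ and $j\ge\ln\frac1\delta$. Then both sides of Theorem 11 are within universal constant factors of $\rho_\alpha(K)$. Indeed, each shift $s$ satisfies $s\le K/2$ and $e^{as}\le4e$, and we have $\phi_a(s+y)=\phi_a(s)+e^{as}\phi_a(y)$.

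When $n=m$, no voter is deleted. Then $\rho_\alpha(K)$ is of order $\min\{1,(\sqrt{kK}+K)/m\}$ for *every* $\alpha$. This agrees with the small gains observed by Bégin et al. [2016]: with a fixed prior, no order improves the worst-case rate of KL. Table 1 shows how conditioning changes this.

| Order of the divergence | Best possible bound $B_\alpha(K)$ |
|---|---|
| $\alpha=1$ (KL) | $\Theta(1/\ln m)$ |
| $1<\alpha<\frac j{j-1}$ | $\Theta\big(m^{-j(\alpha-1)/\alpha}\big)$ |
| $\alpha\ge\frac j{j-1}$ | $\Theta(1/m)$ |

Table 1: Rates given by Theorem 11 as $m\to\infty$, for fixed $k$, $j$, $\alpha$, $\delta$ and $K>\ln(2j+2)$.

The last construction explains these rates. Selecting voters of constant risk costs about $\Lambda$ nats. The KL divergence averages this cost, so a budget $K$ lets a fraction $K/\Lambda$ of the posterior sit on such voters. The Rényi divergence averages an exponential of the cost, and at the critical order the fraction drops to $O(1/m)$. A similar logarithmic denominator occurs in the leave-one-out information bound of Haghifam et al. [2022], which holds in expectation.

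## 4 TIGHTNESS STUDY

Some constructions below add *perfect* voters, which are correct on all of $\{1,\dots,M\}$. We keep them distinct from each other and from the remaining voters through their values on extra inputs of probability zero.

### 4.1 Comparison with All KL Bounds

As Bégin et al. [2016] observe, all Rényi divergences coincide for a uniform posterior on a subset of a uniformly weighted class. The gap of Table 1 already occurs for such a posterior, and against KL bounds that may use the whole sample and even know $D$.

**Theorem 12.** *Let $\delta\in(0,\frac12)$, $j=\lceil\log_2\frac2\delta\rceil$ and $m\ge j$. There exist a distribution $D$, a finite set $\mathcal H$ with uniform prior $P$, and a posterior $Q^\circ$ uniform on a subset of $\mathcal H$, with the following property. Let $b$ be any function such that, on this problem and with probability at least $1-\delta$,*
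$$\forall Q\text{ of level }0:\quad R_D(G_Q)\le b\big(S,\mathrm{KL}(Q\|P)\big).$$
*Then, with probability at least $1-2\delta$, the bound of Corollary 6 for $Q^\circ$, with $k=0$, is at most $4j/m$, while*
$$b\big(S,\mathrm{KL}(Q^\circ\|P)\big)\ge\frac1{3\ln(em/j)}.$$

*Proof.* Take $M\ge\max\{30m,m^2/\delta\}$ and $V=\sum_{i\le j}\binom mi\le(em/j)^j$. Let $\mathcal H$ consist of the $2^M$ voters on $\{1,\dots,M\}$ and $2^{M-m}V$ added perfect voters. Let $Q^\circ$ be uniform on $2^{M-m-j}V$ of the added voters.

Suppose that the training inputs are distinct, which fails with probability at most $\delta$. Then $P_{S,j}$ is uniform on $2^{M-m+1}V$ voters. Thus $D_\alpha(Q^\circ\|P_{S,j})=(j+1)\ln2$ at every order, and the bound of Corollary 6 is at most
$$\frac jm\Big(\frac{2^{j+1}}\delta\Big)^{1/j}\le\frac{4j}m.$$

Let $Q_0$ be uniform on all added voters, and let $Q_1$ be uniform on the $2^{M-m}$ other voters with no training error. Their densities with respect to $P_{S,j}$ are $2$ and $2V$. With $w=\ln2/\ln(em/j)$, the mixture $Q=(1-w)Q_0+wQ_1$ satisfies
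$$\mathrm{KL}(Q\|P_{S,j})\le\ln2+w\ln V\le(j+1)\ln2,\qquad R_D(G_Q)=\frac w2\Big(1-\frac mM\Big)\ge\frac1{3\ln(em/j)}.$$

Now move $Q$ along the segment towards the point mass on the voter that is correct only on the training inputs. The risk does not decrease, and the divergence ends above $(j+1)\ln2$. By continuity, some $Q'$ on this segment has divergence exactly $(j+1)\ln2$. Then $Q'$ has level $0$ and $\mathrm{KL}(Q'\|P)=\mathrm{KL}(Q^\circ\|P)$. Applying the guarantee of $b$ to $Q'$ completes the proof. □

For $\delta=0.05$ we have $j=6$, which gives the figures in the introduction. The theorem covers the bounds of Seeger [2002] and Tolstikhin and Seldin [2013]. It also covers KL bounds with an empirical Gibbs prior proportional to $e^{-\beta k_S}P$ [Catoni, 2007, Dziugaite and Roy, 2018, Rivasplata et al., 2020]. For a posterior of level $0$, the KL divergence to such a prior differs from $\mathrm{KL}(Q\|P)$ by a function of $S$ alone.

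### 4.2 Comparison with Other Divergences

Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$. For $Q\ll\mu$, the associated $f$-divergence is $\int f(dQ/d\mu)\,d\mu$. Define $B_f(K)$ as in Definition 8, with this divergence in place of $D_\alpha$. The next result says that an $f$-divergence attains the rate $1/m$ only by controlling the Rényi divergence of critical order.

**Theorem 13.** *Let $k=0$, $j\ge2$, $\alpha=j/(j-1)$, $\delta\in(0,\frac12]$ and $K>0$. If*
$$\liminf_{x\to\infty}f(x)/x^\alpha>0,$$
*then $B_f(K)=O(1/m)$ as $m\to\infty$. Otherwise, $m\,B_f(K)\to\infty$.*

*Proof.* Subtracting a supporting line at $1$ changes neither the divergence nor the lower limit, so we may assume $f\ge0$. If the lower limit is positive, then $x^\alpha\le C(1+f(x))$ for some $C$ and all $x\ge0$. A bound on the $f$-divergence then bounds $D_\alpha$, and Corollary 6 applies.

Suppose that the lower limit is zero. Fix $\eta\in(0,1)$ such that
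$$\eta\,(1+f(0))+f\Big(\frac1{1-\eta}\Big)\le K.$$
Take $x>2^j$ and $V=\max\{x,f(x)\}$. For each $m\ge j$, choose $p$ such that $F_p(j)/F_p(0)=V$. This is possible because the ratio increases continuously from $1$ to $\infty$.

Mix an added perfect voter $h_0$ with $\nu_p$ in such proportions that $P_{S,j}$ gives weight $1-\eta$ to $h_0$ and weight $\eta$ to $\nu_p(\cdot\mid k_S\le j)$. Let $Q$ give weight $1-w$ to $h_0$ and weight $w$ to $\nu_p(\cdot\mid k_S=0)$, where $w=\eta x/V\le\eta$.

The density of $Q$ with respect to $P_{S,j}$ equals $x$ on a set of mass $\eta/V$. It vanishes on a set of mass at most $\eta$, and it lies in $[1,\frac1{1-\eta}]$ at $h_0$. The $f$-divergence is therefore at most $K$, and $B_f(K)\ge wp$.

Write $p=u/(m+u)$. Lemma 10 and $(j+1)^{1/j}\le2$ give $u\ge\frac je(\frac12V^{1/j}-1)$, a positive quantity that does not depend on $m$. Hence
$$\liminf_{m\to\infty}m\,B_f(K)\ge\frac{\eta j}e\Big(\frac x{2V^{1/\alpha}}-1\Big).$$
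Along a sequence $x\to\infty$ with $f(x)=o(x^\alpha)$, the right-hand side tends to infinity. □

### 4.3 Using the Whole Histogram

Definition 8 uses a single value of $N_S$. For posteriors of level $0$, the same method is nearly optimal when all values are available.

Let $N:\{0,\dots,m\}\to(0,1]$ be nondecreasing with $N(m)=1$. In this subsection $a=1/\alpha'$. Define
$$J_N(r)=\max_{0\le i\le m}\ln\frac{(mr)^i}{i!\,N(i)},\qquad U_\alpha(N,K)=\sup\big\{\mathbf E\,\xi\ :\ \mathbf E\,\phi_a(J_N(\xi))\le\phi_a(K)\big\}.$$
Here $0^0=1$, the random variable $\xi$ takes values in $[0,1]$, and $K\ge-\ln N(0)$.

**Theorem 14.** *Let $\alpha\in[1,\infty]$ and $\delta\in(0,1)$. For any $D$, any $\mathcal H$ and any probability distribution $P$, with probability at least $1-\delta$,*
$$\forall Q\ll P\text{ of level }0:\quad R_D(G_Q)\le U_\alpha\Big(N_S,\ D_\alpha(Q\|P)+\ln\frac{m+1}\delta\Big).$$
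*Conversely, suppose that a bound $b(N_S,D_\alpha(Q\|P))$ has the same guarantee on all problems and is nondecreasing in both arguments. Then, for all $N$ and $K$ as above,*
$$b\big(N,\ K+\ln(3m+3)\big)\ge\tfrac12\,U_\alpha(N,K).$$

*Proof.* We have $\gamma_i(0)^i\le i!/m^i$. Summing Equation (3) over $i$, with $k=0$, gives
$$\mathop{\mathbf E}_S\int_{k_S(h)=0}e^{J_{N_S}(R_D(h))}\,dP(h)\le m+1.$$
By Markov's inequality and Lemma 3(i), the variable $\xi=R_D(h)$ with $h\sim Q$ satisfies the constraint that defines the stated value of $U_\alpha$. This proves the first claim.

For the converse, let $\xi$ satisfy the constraint for $(N,K)$. By Carathéodory's theorem in the plane, we may assume that $\xi$ takes three values $r_l$ with probabilities $w_l$. Let $p_l=r_l/(1+r_l)\ge r_l/2$. For every $t$,
$$\frac{F_{p_l}(t)}{F_{p_l}(0)}=\sum_{i\le t}\binom mir_l^{\,i}\le(m+1)\,e^{J_N(r_l)}N(t).$$
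Give $\nu_{p_l}$ the prior weight
$$c_l=\frac{e^{-J_N(r_l)}}{(3m+3)\,F_{p_l}(0)}.$$
Then $c_lF_{p_l}(t)\le N(t)/3$ for all $t$, and in particular $c_l\le1/3$. Put the remaining mass on the voter that always errs.

When the training inputs are distinct, $N_S\le N$. Moreover, $Q_l=\nu_{p_l}(\cdot\mid k_S=0)$ has density at most $(3m+3)e^{J_N(r_l)}$ with respect to $P$. By Lemma 3(ii), the mixture $Q=\sum_lw_lQ_l$ satisfies $D_\alpha(Q\|P)\le K+\ln(3m+3)$. Its risk is at least $\frac12(1-m/M)\,\mathbf E\,\xi$. We conclude by the monotonicity of $b$, letting $M\to\infty$. □

### 4.4 The Constant

Finally, the constant in Corollary 6 is exact.

**Proposition 15.** *For any $k\ge0$, any $j\ge1$ and any $c<1$, Corollary 6 becomes false for some $m$ and $\delta$ if its right-hand side is multiplied by $c$.*

*Proof.* Choose $\eta>0$ with $c(1+\eta)^2<1$, and then $\delta>0$ small enough that $1-e^{-(1+\eta)\delta}>\delta$. Let $\Pi_\lambda$ be the Poisson distribution function with mean $\lambda$, and consider $L=\lceil(1+\eta)\delta/\Pi_\lambda(k)\rceil$ independent counts with this law. As $\lambda\to\infty$,
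$$L\,\Pi_\lambda(k)\to(1+\eta)\delta,\qquad\frac{\Pi_\lambda(k+j)}{\Pi_\lambda(k)}\sim\frac{\lambda^jk!}{(k+j)!}.$$
Let $\mathcal E$ be the event that some count is at most $k$, and that at most $(1+\eta)^2\delta\lambda^jk!/(k+j)!$ counts are at most $k+j$. By Chebyshev's inequality, the second condition holds with probability tending to one. Thus $\Pr(\mathcal E)\to1-e^{-(1+\eta)\delta}$. Fix $\lambda$ such that $\Pr(\mathcal E)>\delta$.

Now take a uniform prior on $L$ voters whose errors are independent, each with probability $\lambda/m$. Their error counts converge in law to the Poisson counts, so $\Pr(\mathcal E)>\delta$ for large $m$. On $\mathcal E$, let $Q$ be a point mass on a voter with at most $k$ errors. Since $\gamma_j(k)^j\le(k+j)!/(k!\,m^j)$, the bound of Corollary 6 is at most $(1+\eta)^2\lambda/m$. Multiplied by $c$, it falls below the true risk $\lambda/m$. □

## 5 CONCLUSION & FUTURE WORK

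For the zero-one loss, the Rényi change of measure allows a prior to be conditioned on the training error without holding out data. The margin $j$ left in the conditioning determines the order that is needed. For fixed $k$ and $j$, order $j/(j-1)$ gives an explicit bound with the rate $1/m$ and an exact constant, no smaller order reaches that rate, and KL gives only $1/\ln m$.

These results have limits. The advantage concerns small error counts: by Theorem 11, all orders give the same rate when $k+j$ is proportional to $m$. Theorem 12 compares certificates for a given posterior, and says nothing about their minima over all posteriors. We also report no experiments.

Applying the bounds requires an upper estimate of the divergence to the conditioned prior. This is immediate for enumerable sets of voters, and doing it rigorously for large continuous models is a natural next step. It would also be useful to have a version of Theorem 5 for real-valued losses, and one for the excess risk over a reference voter.
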